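# The Oracle Complexity of Optimal Design with Approximate Maximum-Variance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of a D- or G-optimal design in dimension $d$ when the candidate set can be reached only through an oracle that approximately maximizes a positive semidefinite quadratic form. Constant-factor designs with $O(d)$ support points always exist, but the best published bound for finding one is $O(d\log\log d)$ oracle calls. We prove that $O(d)$ calls do not suffice. For every fixed positive oracle tolerance, every algorithm that is deterministic or fails with probability at most $1/d$ needs $d\log^*d-O(d)$ calls, even to estimate the optimal value within a constant factor. The choice of queries and the computation are unrestricted. The proof uses a chain of Gaussian covariance matrices that makes earlier answers obsolete while keeping them valid. The Frank–Wolfe method attains the bound up to $O(d)$ calls. More generally, for accuracy $1+\varepsilon$ and tolerance $\varepsilon/3$, the complexity is $\Theta(d\log^*d+d/\varepsilon)$ throughout the range $3d^{-1/5}\le\varepsilon\le1$.

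## 1 Introduction

Optimal designs are a standard tool when measurements must be chosen before a linear model is fitted. They guide exploration in linear bandits (Soare et al., 2014; Hazan and Karnin, 2016), supply the core sets used in reinforcement learning with linear features (Lattimore et al., 2020), and give well-conditioned subsets for low-rank approximation (Woodruff and Yasuda, 2023). Each of these uses calls for a small set of feature vectors from which every other feature vector can be predicted with low variance. A design within a constant factor of optimal is usually enough.

The candidate set is often too large to list. The classical algorithms need only one operation on it: given a positive semidefinite matrix $Q$, find a candidate $x$ for which $x^\top Qx$ is large. When $Q$ is the inverse of the current information matrix, this operation finds a point of maximum predictive variance. In many settings it can be carried out only approximately. Over the cube, for example, exact maximization is NP-hard, while a constant-factor approximation is tractable (Nesterov, 1998). We therefore count calls to an oracle with a multiplicative tolerance.

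A nonsingular design needs $d$ points, and the Frank–Wolfe method is known to reach constant accuracy in $O(d\log\log d)$ calls (Todd, 2016). The extra factor appears in several of the applications above. For the *size* of the design it can be removed, since local search over an explicit list produces designs with $O(d)$ points (Madan et al., 2019; Bhaskara et al., 2023). This leaves the question of whether some algorithm can also *find* a good design with $O(d)$ calls. The usual lower bounds for such oracles cannot decide it, because they work by showing that no sparse solution exists.

We show that the answer is no. Our adversary answers each query with a Gaussian vector. It then reshapes the unseen part of the candidate set so that this vector becomes too short to be useful, although it remains a valid answer to the query that produced it. The reshaping can be nested about $\log^*d$ times, where $\log^*$ is the iterated logarithm. An algorithm may visit the nested levels in any order, but it must pay for almost $d$ answers at each of them.

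The paper makes three contributions. The main one is a lower bound of $d\log^*d-O(d)$ calls, which covers all deterministic algorithms and all randomized algorithms that succeed with high probability. Second, we sharpen the analysis of the Frank–Wolfe method with an approximate oracle until it meets this bound, leading constant included. Third, we prove a lower bound of order $d/\varepsilon$ for accuracy $1+\varepsilon$, which determines the joint dependence on dimension and accuracy.

### 1.1 Related Work

The sequential construction of optimal designs goes back to Wynn (1970) and Fedorov (1972), whose methods are instances of the algorithm of Frank and Wolfe (1956). For $n$ candidates, Khachiyan (1996) proves a bound of $O(d(1/\varepsilon+\log d+\log\log n))$ iterations. Kumar and Yıldırım (2005) remove the dependence on $n$ by a different initialization, and Todd (2016) gives the bound $O(d\log\log d+d/\varepsilon)$. Zhao and Freund (2023) extend this kind of analysis to logarithmically homogeneous barriers. All of these are upper bounds for particular methods. The final stage of our upper bound is Khachiyan's argument. The first stage combines two familiar potentials, the trace of the inverse (Batson et al., 2012) and the regularized determinant (Abbasi-Yadkori et al., 2011).

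Other algorithms assume that the candidates are listed explicitly. Hazan and Karnin (2016), Madan et al. (2019), and Bhaskara et al. (2023) construct designs of linear size by sparsification or local search. Cohen et al. (2019) and Li et al. (2026) count rounds in which the leverage scores of all candidates are computed. In our model a call reveals a single candidate.

Lower bounds for linear optimization oracles are given by Jaggi (2013) and Lan (2013). They rest on the absence of sparse approximate solutions, and our $d/\varepsilon$ bound follows the same principle. Our main bound holds even though sparse solutions exist. It uses a resisting oracle in the sense of Nemirovski and Yudin (1983). As in lower bounds for volume computation (Bárány and Füredi, 1987), it compares the revealed points with a larger set that is consistent with the same answers. The covariance update preserves quadratic forms in expectation, a device related to Pólya urns and to stochastic localization (Eldan, 2013). We know of no earlier superlinear lower bound for constant-factor designs in this model.

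## 2 Preliminaries

### 2.1 Problem Setup

Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be a compact set that spans $\mathbb R^d$. A design is a finitely supported probability measure $\pi$ on $\mathcal X$, with information matrix $M(\pi)=\sum_x\pi(x)xx^\top$. The optimal D-value and the normalized G-criterion are

$$
D(\mathcal X)=\max_\pi\det M(\pi)^{1/d},\qquad G(M)=\frac1d\max_{x\in\mathcal X}x^\top M^{-1}x .
$$

For $\eta\ge0$, an *$\eta$-oracle* for $\mathcal X$ is a rule that receives a matrix $Q\succeq0$ and returns a point $x\in\mathcal X$ with

$$
(1+\eta)\,x^\top Qx\ge\max_{y\in\mathcal X}y^\top Qy. \tag{2.1}
$$

The rule may depend on earlier calls. We call $x^\top Qx$ the *score* of $x$, and we call a point of $\mathcal X$ that satisfies (2.1) a *valid* answer for $\mathcal X$.

An algorithm learns about $\mathcal X$ only through the oracle. It may use private randomness and arbitrary measurable computation, and it outputs a number $\widehat D$. It *succeeds with factor* $C\ge1$ if $\widehat D\le D(\mathcal X)\le C\widehat D$. Let $T^\star(d,C,\eta,\delta)$ be the least $T$ for which some algorithm makes at most $T$ calls and succeeds with probability at least $1-\delta$, for every $\mathcal X$ and every $\eta$-oracle for it. The set and the oracle are fixed before the algorithm's randomness is drawn. Deterministic algorithms are covered by $\delta=0$, with $1/0=\infty$.

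Logarithms are natural. We set $\log^*y=0$ for $y\le1$ and $\log^*y=1+\log^*(\log y)$ otherwise. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Known Candidate Sets

Let $M^\star$ be the information matrix of a D-optimal design. For any $M\succ0$, the arithmetic–geometric mean inequality gives $\det(M^{-1}M^\star)^{1/d}\le\operatorname{tr}(M^{-1}M^\star)/d\le G(M)$. Hence

$$
D(\mathcal X)\le G(M)\det(M)^{1/d}. \tag{2.2}
$$

The equivalence theorem of Kiefer and Wolfowitz (1960) states that $G(M^\star)=1$.

By (2.2), a design with $G(M(\pi))\le C$ is within a factor $C$ of D-optimal, and any design within that factor gives the successful estimate $\widehat D=\det M(\pi)^{1/d}$. A lower bound on $T^\star$ therefore applies to finding approximate D-optimal and G-optimal designs as well.

Every $\mathcal X$ supports a design on $O(d)$ points with $G\le2$ (Bhaskara et al., 2023). Given such a design, one call with $Q=M(\pi)^{-1}$ certifies its quality up to the factor $1+\eta$. Any superlinear cost must thus come from the search.

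## 3 Methodology

Section 3.1 introduces the covariance levels used by the adversary, and Section 3.2 specifies how it answers calls. Section 3.3 states the algorithm for the upper bound. Proofs are deferred to the appendices.

### 3.1 Covariance Levels

We begin with an informal description. Suppose that the adversary holds in reserve many independent $N(0,A)$ vectors. If $Q$ has high effective rank, all of them have scores close to $\operatorname{tr}(QA)$, so a fresh draw $x$ is a valid answer. Now replace the reserve covariance by

$$
A'=\Big(1-\frac nd\Big)A+\frac nd\,xx^\top .
$$

For every query already asked, $\operatorname{tr}(QA')$ is close to $\operatorname{tr}(QA)$, so the old answers stay valid. However, $x^\top A'^{-1}x\le d/n$, whereas a fresh draw from $N(0,A')$ has squared length about $d$ in this norm. The answer has become too short by a factor $n$.

This gain does not last, because $d$ further updates multiply the weight of $xx^\top$ by about $e^{-n}$. We therefore move the new term to a second covariance, which is updated at a much slower rate $n'$ with $e^{n'}\ll n$. Draws from the second covariance move to a third, and so on. Each level costs one logarithm in the rate. Moreover, the draws at any level span all draws at later levels. An algorithm that makes substantially fewer than $d$ calls at one level is left with a large subspace in which it has seen only short vectors.

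We now fix the parameters. Let $C\ge1$, $0<\eta\le1$, and $0\le\delta<1$, and put

$$
K=\min\{d,1/\delta\},\qquad R=\log^*K-\log^*(C/\eta)-5. \tag{3.1}
$$

The construction is used only when $R\ge5$. It has $R$ levels, with transfer factor and rates

$$
\omega=\eta/7,\qquad n_R=\log(8C/\eta),\qquad n_{r-1}=\exp(4n_r^2)\quad(1\le r\le R). \tag{3.2}
$$

The number $n_0$ appears only in the analysis. Calls are grouped into $J$ epochs of $b$ calls each, where

$$
h=\Big\lfloor\frac{d}{2R^2n_1}\Big\rfloor,\qquad b=R^2h,\qquad J=\Big\lceil\frac{(R-4)d}{b}\Big\rceil. \tag{3.3}
$$

### 3.2 Sequential Response Rule

Consider an algorithm that makes at most $(R-4)d$ calls. After it halts, we append calls with $Q=I$ until there are $Jb$ calls in total. Ties below are broken by a fixed measurable rule.

The adversary maintains a growing set $Z$ of available answers. Initially $Z$ is the ball

$$
U=\{x:\|x\|^2\le\sqrt d\},
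$$

which will handle queries of low effective rank. Level $r$ has covariance $A_{r,j}$ during epoch $j$, with $A_{1,1}=I$ and $A_{r,1}=0$ for $r\ge2$. Its samples in that epoch are

$$
x_{r,j,i}=A_{r,j}^{1/2}g_{r,j,i},\qquad 1\le i\le b,
$$

where the $g_{r,j,i}$ are independent standard Gaussian vectors.

**Answering a call.** On receiving $Q$ in epoch $j$, choose a level $r$ that maximizes $\operatorname{tr}(QA_{r,j})$. Add the first unused sample $x_{r,j,i}$ of that level to $Z$. Return a point of $Z$ with the largest score.

**Closing an epoch.** Round the number of samples used at level $r$ up to a multiple $k_{r,j}$ of $h$. Call the samples $x_{r,j,i}$ with $i\le k_{r,j}$ *retained*, add them to $Z$, and discard the others. With $p_{r,j}=k_{r,j}n_r/d$, set

$$
A_{r,j+1}=(1-p_{r,j})A_{r,j}+\frac{\omega n_{r-1}}{d}\sum_{i\le k_{r-1,j}}x_{r-1,j,i}\,x_{r-1,j,i}^\top , \tag{3.4}
$$

where the last term is absent for $r=1$. The rounding limits the number of sets that the adversary can produce, which is needed for randomized algorithms.

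**Final sets.** Let $\mathcal X_0$ be the set $Z$ after the last epoch. With further independent standard Gaussian vectors $g'_i$, define

$$
B=\sum_{r=1}^R\omega^{R-r}A_{r,J+1},\qquad \mathcal X_1=\mathcal X_0\cup\{B^{1/2}g'_i:1\le i\le100d\}. \tag{3.5}
$$

We call the points $B^{1/2}g_i'$ *hidden*. Both sets are compact, and both span $\mathbb R^d$ because they contain $U$.

### 3.3 Algorithm

For the upper bound we use the method of Fedorov (1972) and Khachiyan (1996), with the oracle's answer in place of the exact maximizer.

**Algorithm 1.** Frank–Wolfe with an approximate oracle and accuracy parameter $\varepsilon\in(0,1]$.

1. For $i=1,\ldots,d$, query the orthogonal projector onto $\operatorname{span}\{y_1,\ldots,y_{i-1}\}^\perp$, and let $y_i$ be the answer. Set $M_0=d^{-1}\sum_iy_iy_i^\top$ and $t=0$.
2. Query $M_t^{-1}$. Let $x_t$ be the answer, and put $L_t=x_t^\top M_t^{-1}x_t/d$.
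3. If $L_t\le1+\varepsilon$, output the current design and $\widehat D=\det(M_t)^{1/d}$.
4. Otherwise set $\gamma_t=(L_t-1)/(dL_t-1)$ and $M_{t+1}=(1-\gamma_t)M_t+\gamma_tx_tx_t^\top$. Increase $t$ by one and return to step 2.

Each $y_i$ has positive score because $\mathcal X$ spans $\mathbb R^d$. Thus $M_0$ is nonsingular, which is all that the analysis uses about it.

## 4 Theory

Section 4.1 gives the lower bounds, and Section 4.2 shows that Algorithm 1 attains them. The proofs occupy Appendices A2 to A4.

### 4.1 Lower Bounds

The response rule has two tasks. Its answers must be valid for both final sets, and the two sets must have very different optimal values.

**Proposition 4.1.** *Suppose $R\ge5$, and run the rule of Section 3.2 against any algorithm that makes at most $(R-4)d$ calls. With probability at least $1/2$, both of the following hold:*

*(i) every answer lies in $\mathcal X_0$ and is valid for $\mathcal X_1$;*

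*(ii) $D(\mathcal X_1)\ge2C\,D(\mathcal X_0)$.*

On this event, no output is correct for both sets. The sets depend on the algorithm's queries, so a further step is needed to reach instances that are fixed in advance. Given the Gaussian vectors, the sets depend only on the rounded counts $k_{r,j}$, and these take few enough values to be guessed. This gives the main result.

**Theorem 4.1.** *For all $d\ge2$, $C\ge1$, $0<\eta\le1$, and $0\le\delta<1$,*

$$
T^\star(d,C,\eta,\delta)\ \ge\ d\,\Big(\log^*\min\{d,1/\delta\}-\log^*(C/\eta)-9\Big).
$$

The factor $C$ and the tolerance $\eta$ enter only through an iterated logarithm. No fixed approximation factor, however large, and no fixed positive tolerance, however small, changes the leading term. The requirement on the failure probability is also mild. For $\delta=1/\log d$, the bound is smaller than the deterministic one by only $d$.

At higher accuracy a second obstruction takes over.

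**Theorem 4.2.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, $d^{-1/5}\le\eta\le1$, $d^{-1/5}\le\varepsilon\le1/32$, and $\delta\le1/3$,*

$$
T^\star(d,1+\varepsilon,\eta,\delta)\ge\frac{d}{8\varepsilon}.
$$

### 4.2 Optimality

The classical analysis of Algorithm 1 shows that $\log L_t$ is halved within $O(d)$ steps while it is large. To match Theorem 4.1 we need a faster decrease over a shorter period. We show that slightly more than $d$ steps reduce $\log L_t$ to the order of $(\log\log L_t)^2$.

**Theorem 4.3.** *Let $0\le\eta\le1$ and $0<\varepsilon\le1$. With any $\eta$-oracle, Algorithm 1 stops after at most*

$$
d\log^*d+200\,d\,\frac{\eta+\varepsilon}{\varepsilon^2}
$$

*calls, and its output satisfies $G(M_t)\le(1+\eta)(1+\varepsilon)$.*

Together, the three theorems determine the complexity.

**Corollary 4.1.** *Let $0\le\delta\le1/d$.*

*(i) For fixed $0<\eta\le1$ and $C>1+\eta$, there is a constant $c(C,\eta)$ such that*

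$$
\big|T^\star(d,C,\eta,\delta)-d\log^*d\big|\le c(C,\eta)\,d .
$$

*(ii) For all sufficiently large $d$ and all $3d^{-1/5}\le\varepsilon\le1$,*

$$
T^\star(d,1+\varepsilon,\varepsilon/3,\delta)=\Theta\big(d\log^*d+d/\varepsilon\big),
$$

*with absolute implied constants.*

*The same bounds hold for finding a D-optimal or G-optimal design to the stated factor.*

By part (i), away steps, momentum, full reoptimization of the weights, and any other use of the same oracle can save at most $O(d)$ calls in the worst case.

## 5 Discussion

We determined how many approximate maximum-variance queries are needed to compute an optimal design. At constant accuracy the answer is $d\log^*d$ up to an additive $O(d)$, although a solution has only $O(d)$ points and can be checked with one call. Since $\log^*d$ is tiny in every practical dimension, the lower bound is a structural statement. It shows that no algorithm has a linear guarantee in this model.

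Two cases are not settled here. First, the lower bound needs a positive tolerance. Our adversary answers from one level at a time, and an exact oracle can be forced to return a vector that combines several levels. For $\eta=0$ we have only the upper bound of Theorem 4.3. Second, Theorem 4.1 is superlinear only when the failure probability tends to zero. Whether randomization allows $O(d)$ calls with a fixed failure probability, such as $1/3$, remains open.

## A1 Notation and Overview

| Symbol | Meaning |
|---|---|
| $C,\eta,\delta$ | Approximation factor, oracle tolerance, and failure probability |
| $R,n_r,\omega$ | Number of levels, rate of level $r$, and transfer factor |
| $J,b,h$ | Number of epochs, calls per epoch, and rounding unit |
| $k_{r,j},p_{r,j}$ | Retained samples and fraction of covariance removed at level $r$ in epoch $j$ |
| $\nu_r=d^{-1}\sum_jk_{r,j}$ | Retained samples at level $r$, per dimension |
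| $A_{r,j},B$ | Covariance of level $r$ in epoch $j$, and covariance of the hidden points |

Appendix A2 proves the lower bounds, and Appendix A3 proves the upper bound and the corollary. Three lemmas are stated at the point of use and proved in Appendix A4.

We use three standard probability bounds.

**(F1)** If $M\succeq0$, $g$ is standard Gaussian, and $u\ge1$, then $|g^\top Mg-\operatorname{tr}M|\le4u\|M\|_F$ except with probability $2e^{-u}$. This follows from Lemma 1 of Laurent and Massart (2000) and $\|M\|\le\|M\|_F$.

**(F2)** For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie between $\sqrt p-\sqrt q-u$ and $\sqrt p+\sqrt q+u$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Let $P$ project onto a uniformly random $d$-dimensional subspace of $\mathbb R^T$, where $d<T$. For a fixed unit vector $z$ and $\beta>1$, we have $\mathbb P(\|Pz\|^2\ge\beta d/T)\le\exp\{d(1-\beta+\log\beta)/2\}$ (Dasgupta and Gupta, 2003, Lemma 2.2).

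## A2 Proofs for Section 4.1

### A2.1 Proof of Theorem 4.1

Besides Proposition 4.1, we need two lemmas. The first collects the properties of the parameters.

**Lemma A2.1.** *Suppose $R\ge5$. Then:*

*(a) $n_r\ge\max\{R-r+2,\ \log(1/\omega)\}$ for $1\le r\le R$, the $n_r$ decrease in $r$, and $\sum_{r=1}^R1/n_r\le1$;*

*(b) $n_0\le\log K$, and hence $4n_1^2\le\log\log d$;*

*(c) $h\ge1$, $J\le4n_1^2$, and $Jb\le(R-3)d$, and on every run $p_{r,j}\le1/2$ and $\sum_r\nu_r\le R-2$.*

The second lemma turns an adaptive adversary into a fixed instance.

**Lemma A2.2.** *Suppose a response rule is driven by a random array $\Gamma$ that is independent of the algorithm's randomness, and ends with compact spanning sets $\mathcal X_0\subset\mathcal X_1$. Suppose that, for each value of $\Gamma$, the pair $(\mathcal X_0,\mathcal X_1)$ takes at most $H$ values. Call a run good if all answers lie in $\mathcal X_0$, all are valid for $\mathcal X_1$, and $D(\mathcal X_1)>C\,D(\mathcal X_0)$. If a run is good with probability at least $\alpha$, then the algorithm fails with probability at least $\alpha/(2H)$ for some fixed set and some fixed $\eta$-oracle for it.*

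If $R\le4$, the bound in the theorem is nonpositive and there is nothing to prove. Let $R\ge5$, and consider an algorithm that makes at most $(R-4)d$ calls. Take $\Gamma$ to be the array of all Gaussian vectors in Section 3.2. Given $\Gamma$, the final sets are determined by the $RJ$ numbers $k_{r,j}$, each of which takes at most $R^2+1\le e^R$ values. By Lemma A2.1,

$$
H\le\exp(R^2J)\le\exp(4n_1^4).
$$

Proposition 4.1 allows $\alpha=1/2$ in Lemma A2.2. The algorithm therefore fails on some fixed instance with probability at least

$$
\frac1{4H}>\exp(-4n_1^4-2)\ge e^{-n_0}\ge\frac1K\ge\delta .
$$

Here we used $n_0=\exp(4n_1^2)\ge4n_1^4+2$. Hence $T^\star>(R-4)d$, which proves the theorem. ∎

### A2.2 Proof of Proposition 4.1

Since $R\ge5$, we have $\log^*d\ge10$. The numerical comparisons between functions of $d$ below all hold once $\log\log d\ge20$, so they hold here.

**A high-probability event.** Call a point *pending* at a given call if it is a sample of the current epoch that was not used before the call, a sample of a later epoch, or a hidden point. Let $\mathcal E$ be the event on which the following three statements hold.

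1. Every $d\times b$ matrix $(g_{r,j,1},\ldots,g_{r,j,b})$ has squared operator norm at most $9d$.
2. $(100d)^{-1}\sum_ig'_ig_i'^\top\succeq I/2$.
3. For every call, with query $Q$, and every point $x=A^{1/2}g$ pending at that call,

$$
|x^\top Qx-\operatorname{tr}(QA)|\le20(\log d)\,\|A\|\,\|Q\|_F. \tag{A2.1}
$$

By (F2) with $u=\sqrt d$, the first two statements fail with probability at most $2(RJ+1)e^{-d/2}$.

For the third, note that the rule decides which sample to use or retain without inspecting that sample. For an unused sample of the current epoch, condition on the algorithm's randomness and the history up to the query. For a later or hidden point, condition on that randomness and the history up to the time when its covariance is defined. In both cases $Q$ and $A$ are then fixed, and $g$ is still standard Gaussian. Apply (F1) to $A^{1/2}QA^{1/2}$ with $u=5\log d$. There are at most $d^2$ calls and $d^2$ points, so the third statement fails with probability at most $2/d$. Thus $\mathbb P(\mathcal E)\ge1/2$, and we work on $\mathcal E$ from now on.

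By (3.4) and the first statement, each epoch multiplies $\max_r\|A_{r,j}\|$ by at most $1+9\omega n_1\le e^{2n_1}$. Since $J\le4n_1^2$ and $\sum_r\omega^{R-r}\le2$, every covariance $A$ in the construction, including $B$, satisfies

$$
\|A\|\le2\exp(8n_1^3)\le2\exp\{(\log\log d)^{3/2}\}. \tag{A2.2}
$$

Also, $1-p\ge e^{-2p}$ for $0\le p\le1/2$, so

$$
\prod_{j=1}^J(1-p_{r,j})\ge\exp(-2\nu_rn_r). \tag{A2.3}
$$

Because $\nu_1\le R\le n_1$, this gives $A_{1,j}\succeq\exp(-2n_1^2)I$ for all $j$. In particular, $B\succ0$.

**Part (i).** Every answer lies in $Z\subset\mathcal X_0$. Fix a call in epoch $j_0$, with query $Q$, and write

$$
a_{r,j}=\operatorname{tr}(QA_{r,j}),\qquad v=\max\Big\{\max_ra_{r,j_0},\ \max_{x\in Z}x^\top Qx\Big\},
$$

where $Z$ is taken just before the call. We show that the answer scores at least $(1-\omega)v$ and that every point of $\mathcal X_1$ scores at most $(1+5\omega)v$.

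Since $U\subset Z$, we have $\|Q\|\le v/\sqrt d$. The lower bound on $A_{1,j_0}$ gives $\operatorname{tr}Q\le\exp(2n_1^2)v$. Therefore

$$
\|Q\|_F\le(\|Q\|\operatorname{tr}Q)^{1/2}\le e^{n_1^2}d^{-1/4}v\le(\log d)\,d^{-1/4}v .
$$

Together with (A2.1) and (A2.2), this shows that every pending point with covariance $A$ satisfies

$$
|x^\top Qx-\operatorname{tr}(QA)|\le\zeta v,\qquad\zeta=d^{-1/5}. \tag{A2.4}
$$

Lemma A2.1 gives $J\le\log\log d$ and $1/\omega\le e^{n_1}\le\log d$. Hence $J\zeta\le\omega$.

The sample added at this call scores at least $\max_ra_{r,j_0}-\zeta v$. The answer is the best point of the enlarged set $Z$, so it scores at least $(1-\omega)v$.

For the upper bound, consider first the samples retained in epoch $j_0$. Those used before the call belong to $Z$ and score at most $v$. The others are pending and score at most $(1+\zeta)v$. Thus (3.4) and $p_{r,j}\le1/2$ give

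$$
a_{r,j_0+1}\le v+\tfrac12\omega(1+\zeta)v\le(1+\omega)v\qquad\text{for all }r. \tag{A2.5}
$$

In an epoch $j>j_0$, every sample is pending with respect to our fixed call. By (3.4) and (A2.4),

$$
a_{r,j+1}\le(1-p_{r,j})a_{r,j}+\omega\,p_{r-1,j}\,(a_{r-1,j}+\zeta v),
$$

again without the last term for $r=1$. Define the weighted sums

$$
c_{r,j}=\sum_{s=1}^r\omega^{r-s}a_{s,j}.
$$

In $c_{r,j+1}-c_{r,j}$, the amount removed from each level $s<r$ cancels the amount added to level $s+1$, apart from the error term. Hence

$$
c_{r,j+1}-c_{r,j}\le-p_{r,j}a_{r,j}+\zeta v\sum_{s<r}\omega^{r-s}p_{s,j}\le\zeta v .
$$

Starting from (A2.5) and using $\omega\le1/7$, we obtain, for $j_0<j\le J+1$,

$$
a_{r,j}\le c_{r,j}\le\frac{1+\omega}{1-\omega}\,v+J\zeta v\le(1+4\omega)v .
$$

The same bound holds for $\operatorname{tr}(QB)=c_{R,J+1}$. By (A2.4), every pending point scores at most $(1+5\omega)v$. Every other point of $\mathcal X_1$ was already in $Z$ and scores at most $v$. Finally, $\omega\le1/7$ gives

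$$
\frac{1+5\omega}{1-\omega}\le1+7\omega=1+\eta ,
$$

so the answer is valid for $\mathcal X_1$.

**Part (ii).** Let $s$ be the first level with

$$
\nu_s\le1-1/n_s .
$$

Such a level exists, since otherwise $\sum_r\nu_r>R-1$, contrary to Lemma A2.1. For $r\le s$, each level $i<r$ has $\nu_i>1-1/n_i$, and so

$$
\nu_r\le R-2-\sum_{i<r}(1-1/n_i)\le R-r\le n_r. \tag{A2.6}
$$

We claim that every point of $U$, and every retained sample of a level $r<s$, is short in the sense that

$$
x^\top B^{-1}x\le d\exp(-n_s^2). \tag{A2.7}
$$

A retained sample $x$ of level $r<s$ enters the covariance of level $r+1$ with weight $\omega n_r/d$. By (3.5), (A2.3), and (A2.6),

$$
B\succeq\omega^{R-r}\exp(-2n_{r+1}^2)\,\frac{n_r}{d}\,xx^\top .
$$

Lemma A2.1(a) gives $\omega^{R-r}\ge\exp(-n_{r+1}^2)$, and $n_r=\exp(4n_{r+1}^2)$. Hence $B\succeq d^{-1}\exp(n_{r+1}^2)\,xx^\top$. This implies (A2.7), because $n_{r+1}\ge n_s$.

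For $x\in U$, we use $B\succeq\omega^{R-1}A_{1,J+1}\succeq\exp(-3n_1^2)I$ and $\exp(4n_1^2)\le\log d\le\sqrt d$. These give

$$
x^\top B^{-1}x\le\sqrt d\,\exp(3n_1^2)\le d\exp(-n_1^2),
$$

which completes the proof of the claim.

The remaining points of $\mathcal X_0$ are the retained samples of levels $s,\ldots,R$. By (3.4), the range of every covariance at level $r+1$ lies in the span of the retained samples of level $r$. By induction, all the remaining points lie in the span $W$ of the retained samples of level $s$. This span has dimension at most $\nu_sd$. Let $P$ be the orthogonal projector onto $(B^{-1/2}W)^\perp$. Its rank $q$ is at least $d/n_s$, and (A2.7) gives

$$
\|PB^{-1/2}x\|^2\le d\exp(-n_s^2)\qquad\text{for every }x\in\mathcal X_0. \tag{A2.8}
$$

Let $\bar M$ be the optimal information matrix for $\mathcal X_0$, and let $0<\mu_1\le\cdots\le\mu_d$ be the eigenvalues of $B^{-1/2}\bar MB^{-1/2}$. The sum of the $q$ smallest eigenvalues is at most the trace against any projector of rank $q$. Averaging (A2.8) over the optimal design therefore gives

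$$
\mu_1+\cdots+\mu_q\le d\exp(-n_s^2).
$$

On $\mathcal E$, the uniform design on the hidden points has information matrix at least $B/2$. Mixing it equally with the optimal design for $\mathcal X_0$ yields

$$
\Big\{\frac{2D(\mathcal X_1)}{D(\mathcal X_0)}\Big\}^d\ge\frac{\det(\bar M+B/2)}{\det\bar M}=\prod_{i=1}^d\Big(1+\frac1{2\mu_i}\Big)\ge\prod_{i=1}^q\frac1{2\mu_i}\ge\Big\{\frac{q\exp(n_s^2)}{2d}\Big\}^q ,
$$

where the last step is the arithmetic–geometric mean inequality. The base is at least $\exp(n_s^2)/(2n_s)\ge1$, and $q\ge d/n_s$. Since $(2n)^{1/n}\le2$ for $n\ge2$,

$$
\frac{D(\mathcal X_1)}{D(\mathcal X_0)}\ge\frac12\Big\{\frac{\exp(n_s^2)}{2n_s}\Big\}^{1/n_s}\ge\frac{e^{n_s}}4\ge\frac{e^{n_R}}4\ge2C .
$$

This proves part (ii). ∎

### A2.3 Proof of Theorem 4.2

Let $T=\lfloor d/(8\varepsilon)\rfloor$, so that $4d\le T\le d^{6/5}$, and consider an algorithm that makes at most $T$ calls. For independent standard Gaussian vectors $g_i$, set

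$$
\mathcal X_0=U\cup\{g_1,\ldots,g_T\},\qquad\mathcal X_1=U\cup\{g_1,\ldots,g_{d^2}\}.
$$

Call $t$ is answered by the best point of $U\cup\{g_1,\ldots,g_t\}$. Each event below has probability tending to one as $d\to\infty$, uniformly over the parameters and the algorithm.

We first check validity. At call $t$, let $v$ be the larger of $\operatorname{tr}Q$ and the best score in $U\cup\{g_1,\ldots,g_{t-1}\}$. Then $\|Q\|_F\le d^{-1/4}v$. The query is independent of $g_i$ for $i\ge t$. By (F1) and a union bound, for all $t$ and all $i\ge t$,

$$
|g_i^\top Qg_i-\operatorname{tr}Q|\le20(\log d)d^{-1/4}v\le\eta v/3 .
$$

The answer thus scores at least $(1-\eta/3)v$, and every point of $\mathcal X_1$ scores at most $(1+\eta/3)v$. The ratio of these bounds is at most $1+\eta$.

Next, (F2) and the uniform design on all $d^2$ Gaussian points give

$$
D(\mathcal X_1)\ge(1-2/\sqrt d)^2\ge e^{-\varepsilon/2}.
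$$

To bound $D(\mathcal X_0)$, let $S=T^{-1}\sum_{i\le T}g_ig_i^\top$. The determinant of $TS$ is distributed as a product of independent chi-squared variables with $T,\ldots,T-d+1$ degrees of freedom. Hence

$$
\mathbb E\det S=\prod_{i=0}^{d-1}(1-i/T)\le\exp\{-4\varepsilon(d-1)\},
$$

and Markov's inequality gives $\det S\le e^{-3\varepsilon d}$ except with probability $e^{-\varepsilon(d-4)}$.

The numbers $g_i^\top(TS)^{-1}g_i$ are the diagonal entries of the projector onto a uniformly random $d$-dimensional subspace of $\mathbb R^T$. By (F3), $g_i^\top S^{-1}g_i\le(1+\varepsilon/2)d$ for all $i\le T$, except with probability $T\exp(-d\varepsilon^2/24)$. By (F2), $S\succeq I/16$, so $x^\top S^{-1}x\le16\sqrt d\le d$ on $U$. Applying (2.2) with $M=S$ now gives $D(\mathcal X_0)\le e^{-5\varepsilon/2}$.

Thus $D(\mathcal X_1)/D(\mathcal X_0)\ge e^{2\varepsilon}>1+\varepsilon$. For large $d$, Lemma A2.2 applies with $H=1$ and $\alpha=0.9$. It gives a failure probability of at least $0.45$, so $T^\star\ge T+1\ge d/(8\varepsilon)$. ∎

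## A3 Proofs for Section 4.2

### A3.1 Proof of Theorem 4.3

The bound on $G(M_t)$ follows from the stopping rule and (2.1). It remains to count the calls.

An invertible linear change of coordinates preserves the numbers $L_t$ and the recursion in step 4. We may therefore assume that $M^\star=I/d$. Put $V_t=dM_t$. The equivalence theorem, the optimality of $M^\star$, and (2.1) give

$$
\|x_t\|\le1,\qquad\det V_t\le1,\qquad L_t=x_t^\top V_t^{-1}x_t\ge\frac{\operatorname{tr}V_t^{-1}}{(1+\eta)d}. \tag{A3.1}
$$

The next lemma controls the steps at which $L_t$ is large.

**Lemma A3.1.** *Let $d\le m\le2d$. Suppose the algorithm updates at steps $s,\ldots,s+m-1$, and that $L=\min_{s\le t<s+m}L_t\ge2$. Then*

$$
L^{m/d-1}\le3328\,\min\{2d,\ \log(16(1+L_s))\}.
$$

**First stage.** We show that $L_t\le e^{13}$ at some step $t\le d(\log^*d+8)$. Suppose not. Then the algorithm updates at all these steps, and the lemma applies to every window used below.

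Taking $s=0$ and $m=2d$ gives a step $s_0<2d$ with $L_{s_0}\le6656d$. Write $u_i=\log L_{s_i}$. As long as $u_i\ge e^{54}$, apply the lemma at $s_i$ with

$$
m_i=d+\lceil d/\log u_i\rceil ,
$$

and let $s_{i+1}$ minimize $L_t$ over that window. Since $m_i/d-1\ge1/\log u_i$,

$$
u_{i+1}\le(\log u_i)\log\{3328(u_i+4)\}\le2(\log u_i)^2. \tag{A3.2}
$$

For $u_i\ge e^{54}$, this implies $u_{i+1}^{1/3}\le\log(u_i^{1/3})$. If any such round occurs, then $u_0^{1/3}\le d$, so there are at most $\log^*d$ rounds. Inequality (A3.2) also gives $\log u_{i+1}\le\frac12\log u_i$. The sum of $1/\log u_i$ over the rounds is therefore at most $2/54$, and

$$
\sum_im_i\le(d+1)\log^*d+d/27\le d\log^*d+2d .
$$

After these rounds we have a step with $\log L_t<e^{54}$. One application of the lemma with $m=2d$ gives a step with $L_t\le3328(e^{54}+4)\le e^{63}$. A second gives a step with $L_t\le3328\cdot67<e^{13}$. The index of this step is at most $d(\log^*d+8)$, a contradiction.

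**Second stage.** Here we follow Khachiyan (1996). The step size satisfies

$$
1-\gamma_t+d\gamma_tL_t=L_t,\qquad\frac1{1-\gamma_t}=1+\frac{1-1/L_t}{d-1}.
$$

The matrix determinant lemma then gives $\det V_{t+1}/\det V_t=(1-\gamma_t)^{d-1}L_t$, and so

$$
\log\det V_{t+1}-\log\det V_t\ge\log L_t-(1-1/L_t)\ge\tfrac12(1-1/L_t)^2. \tag{A3.3}
$$

By (A3.1) and the arithmetic–geometric mean inequality, the total increase available after step $t$ is at most

$$
-\log\det V_t\le d\log\{(1+\eta)L_t\}. \tag{A3.4}
$$

At the end of the first stage this is at most $14d$. Each step with $L_t>2$ gains at least $1/8$, so we reach $L_t\le2$ within $112d$ further steps.

Now let $0<a\le1/2$, and start from a step with $L_t\le1+2a$. By (A3.4), at most $d(\eta+2a)$ remains to be gained. By (A3.3), each step with $L_t>1+a$ gains at least $a^2/8$. The algorithm thus stops or reaches $L_t\le1+a$ within $8d(\eta+2a)/a^2$ steps. Summing over $a=1/2,1/4,\ldots$ with $a>\varepsilon/2$ gives at most $64d(\eta+\varepsilon)/\varepsilon^2$ steps.

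Adding the $d$ initial calls and the final call, the total is at most

$$
d\log^*d+122d+64d(\eta+\varepsilon)/\varepsilon^2\le d\log^*d+200d(\eta+\varepsilon)/\varepsilon^2 .
$$

This proves the theorem. ∎

### A3.2 Proof of Corollary 4.1

For part (i), combine Theorem 4.1 with Theorem 4.3, taking $\varepsilon=\min\{1,\ C/(1+\eta)-1\}$ in the latter.

For the upper bound in part (ii), run Algorithm 1 with accuracy parameter $\varepsilon/3$, and note that $(1+\varepsilon/3)^2\le1+\varepsilon$. For the lower bound, write $\tau=T^\star/d$. Theorem 4.1 gives

$$
\log^*d\le\tau+\log^*(6/\varepsilon)+9\le\tau+15/\varepsilon .
$$

If $\varepsilon\le1/32$, Theorem 4.2 gives $1/\varepsilon\le8\tau$, so $\log^*d+1/\varepsilon\le129\tau$. If $\varepsilon>1/32$, then $1/\varepsilon$ is bounded, and the display gives $\log^*d+1/\varepsilon\le2\tau$ for all sufficiently large $d$.

Algorithm 1 outputs a design with the stated G-value, and Section 2.2 transfers the lower bounds to both design problems. ∎

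## A4 Proofs of Technical Results

### A4.1 Proof of Lemma A2.1

We have $n_R\ge\log8>2$, $n_R\ge\log(7/\eta)$, and $n_{r-1}\ge2n_r$. Hence $n_r\ge2^{R-r+1}\ge R-r+2$, and part (a) follows.

For part (b), put $z_r=10n_r^2$ and $y=C/\eta\ge1$. Then

$$
z_{r-1}=10\exp(8n_r^2)\le e^{z_r},\qquad z_R=10\{\log(8y)\}^2\le\exp(\exp(e^y)).
$$

Since $\log^*(e^z)=1+\log^*z$ for $z>0$, (3.1) gives

$$
\log^*n_0\le\log^*z_0\le R+3+\log^*y=\log^*K-2<\log^*(\log K).
$$

The function $\log^*$ is nondecreasing, so $n_0<\log K\le\log d$.

For part (c), parts (a) and (b) give $2R^2n_1\le2n_1^3\le d$. Thus $h\ge1$ and

$$
\frac d{4n_1}\le b\le\frac d{2n_1}.
$$

As $b$ is a multiple of $h$, we have $k_{r,j}\le b$, and so $p_{r,j}\le bn_1/d\le1/2$. Next, $Jb\le(R-4)d+b\le(R-3)d$, which gives $J\le4n_1R\le4n_1^2$. Each epoch uses $b$ samples, and rounding adds at most $Rh=b/R$ more. Therefore

$$
\sum_r\nu_r\le\frac{Jb}{d}\Big(1+\frac1R\Big)\le(R-3)\Big(1+\frac1R\Big)\le R-2 .
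$$

This proves the lemma. ∎

### A4.2 Proof of Lemma A2.2

By Fubini's theorem, we can fix a value of $\Gamma$ for which the run is good with probability at least $\alpha$ over the algorithm's randomness. There is then a fixed pair $(Y_0,Y_1)$ such that, with probability at least $\alpha/H$, the run is good and ends with this pair. Call this event $\mathcal G$.

For $i\in\{0,1\}$, define an oracle for $Y_i$ as follows. It simulates the response rule on the queries received so far, using the fixed value of $\Gamma$. It returns the simulated answer if that answer is valid for $Y_i$. Otherwise, or if the simulation has ended, it returns an exact maximizer over $Y_i$. This is an $\eta$-oracle for $Y_i$, and its definition does not involve the algorithm's randomness.

On $\mathcal G$, every simulated answer belongs to $Y_0$ and is valid for $Y_1\supset Y_0$, so it is valid for both sets. By induction on the calls, the algorithm receives the same answers from both oracles and produces the same output $\widehat D$. Success on both would imply

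$$
D(Y_1)\le C\widehat D\le C\,D(Y_0),
$$

which is false on $\mathcal G$. The two failure probabilities therefore sum to at least $\alpha/H$, and one of them is at least $\alpha/(2H)$. ∎

### A4.3 Proof of Lemma A3.1

Write $\ell=\min\{2d,\log(16(1+L_s))\}$, and let $t$ range over $s,\ldots,s+m-1$. Since $L_t\ge2$, we have $1/2\le d\gamma_t\le1$. Hence

$$
(1-1/d)\big(V_t+\tfrac12x_tx_t^\top\big)\preceq V_{t+1}\preceq V_t+x_tx_t^\top. \tag{A4.1}
$$

We will also use $(1-1/d)^d\ge1/4$.

First consider the trace of the inverse. Define

$$
S_t=2d+\operatorname{tr}V_t^{-1},\qquad q_t=\frac{\|V_t^{-1}x_t\|^2}{(2+L_t)S_t}.
$$

By (A3.1), $2d\le S_t\le2d(1+L_t)$. The Sherman–Morrison formula gives

$$
\operatorname{tr}\big(V_t+\tfrac12x_tx_t^\top\big)^{-1}=\operatorname{tr}V_t^{-1}-q_tS_t .
$$

Thus $0\le q_t<1$, and (A4.1) gives $S_{t+1}\le(1-1/d)^{-1}(1-q_t)S_t$. Multiplying over the window and using $m\le2d$, we obtain $\sum_tq_t\le\log(16S_s/S_{s+m})$. Also $\sum_tq_t\le m$. Therefore

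$$
\sum_tq_t\le\ell. \tag{A4.2}
$$

Next we show that the selected points keep large scores after regularization. Let

$$
\lambda=\frac1{6\ell L},\qquad\rho_t=x_t^\top(V_t+\lambda I)^{-1}x_t .
$$

The Cauchy–Schwarz inequality gives

$$
L_t^2\le\rho_t\cdot x_t^\top V_t^{-1}(V_t+\lambda I)V_t^{-1}x_t=\rho_t\big(L_t+\lambda\|V_t^{-1}x_t\|^2\big).
$$

Since $(1+L_t)(2+L_t)\le3L_t^2$ for $L_t\ge2$, we have $\|V_t^{-1}x_t\|^2\le6dq_tL_t^2$. Hence $1/\rho_t\le1/L+6\lambda dq_t$. By (A4.2) and $m\ge d$, the average of $1/\rho_t$ over the window is at most $2/L$. The geometric mean is at least the harmonic mean, so

$$
\prod_t\rho_t\ge(L/2)^m. \tag{A4.3}
$$

Finally, we bound the growth of the regularized determinant in two ways. The left inequality in (A4.1) gives

$$
\frac{\det(V_{t+1}+\lambda I)}{\det(V_t+\lambda I)}\ge(1-1/d)^d(1+\rho_t/2)\ge\rho_t/8 .
$$

The right inequality gives $V_{s+m}\preceq V_s+\sum_tx_tx_t^\top$, and $\|x_t\|\le1$ gives $\operatorname{tr}\{(V_s+\lambda I)^{-1}\sum_tx_tx_t^\top\}\le m/\lambda$. Combining these with (A4.3) and the arithmetic–geometric mean inequality,

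$$
\Big(\frac L{16}\Big)^m\le\frac{\det(V_{s+m}+\lambda I)}{\det(V_s+\lambda I)}\le\Big(1+\frac m{d\lambda}\Big)^d\le(13\,\ell L)^d .
$$

Taking $d$th roots and using $16^{m/d}\le256$ yields $L^{m/d-1}\le3328\,\ell$. ∎
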